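\documentclass{article}

\title{Stepsize Limits of the Stochastic\\ Proximal-Proximal-Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\avg}{avg}
\newcommand{\prox}{{\mathbf{prox}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
The stochastic proximal-proximal-gradient method (S-PPG) of Ryu and Yin minimizes a convex function $r+\frac1n\sum_i(f_i+g_i)$ in which each $f_i$ has an $L$-Lipschitz gradient. It was proved to converge for stepsizes below $3/(2L)$, whereas its special case Finito/MISO admits stepsizes of order $n/L$. We study how much of this gap can be closed, assuming throughout that a primal-dual solution exists.

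For every $n$ and every stepsize of at least $6/L$, we construct a quadratic problem with linear constraints on which S-PPG diverges with probability one from almost every starting point. The constant is exact for such problems: every smaller multiple of $1/L$ gives convergence once $n$ is large enough. For general convex problems and large $n$, we prove convergence below $7/(2L)$, which is past the limit $2/L$ of the deterministic method. The obstruction comes from placing a gradient and a proximal operator in the same term. If each term has $f_i=0$ or $g_i=0$, and $n\ge32$, then S-PPG converges on general convex problems for all stepsizes below $n/(8L)$, and this order is optimal.
\end{abstract}

\section{Introduction}
\label{sc:intro}

Variance reduced gradient methods can make as much progress in one cheap iteration as a full gradient method makes in a pass over the data. This speedup depends on long steps. In this paper we ask whether long steps remain safe when such a method is extended to a sum of many non-differentiable functions.

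The problem of interest is
\begin{equation}
\mbox{minimize}\quad r(x)+\frac1n\sum_{i=1}^n\big(f_i(x)+g_i(x)\big)
\label{eq:prob}
\end{equation}
over $x\in\reals^d$. All functions are closed, convex, and proper, and each $f_i$ has an $L$-Lipschitz gradient, with $L>0$. The \emph{stochastic proximal-proximal-gradient method} of Ryu and Yin \cite{ryuyin} stores $\vz=(z_1,\dots,z_n)$, with average $\bar z$, and iterates
\begin{align}
x^{k+1/2}&=\prox_{\alpha r}(\bar z^k)\nonumber\\
x_i^{k+1}&=\prox_{\alpha g_i}\big(2x^{k+1/2}-z_i^k-\alpha\nabla f_i(x^{k+1/2})\big)\nonumber\\
z_i^{k+1}&=\begin{cases}z_i^k+x_i^{k+1}-x^{k+1/2}&\text{if }i=i(k),\\ z_i^k&\text{otherwise.}\end{cases}
\tag{S-PPG}\label{eq:sppg}
\end{align}
The indices $i(k)$ are independent and uniform on $\{1,\dots,n\}$. The point $x_i^{k+1}$ is defined for all $i$ but computed only for $i=i(k)$. Updating every $z_i$ at once gives the deterministic method PPG.

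Write $p(\vz^k)_i=(x^{k+1/2}-x_i^{k+1})/\alpha$ and call a zero of $p$ a \emph{fixed point}. Fixed points encode primal-dual solutions \cite[Lemma~1]{ryuyin}, and we always assume that one exists. We say \eqref{eq:sppg} \emph{converges} if, for every $\vz^0$, the sequence $\vz^k$ tends to a fixed point with probability one. In that case $x^{k+1/2}$ tends to a solution of \eqref{eq:prob}. We say it \emph{diverges} if, for Lebesgue-almost every $\vz^0$, with probability one $\|\vz^k\|$ grows exponentially and $x^{k+1/2}$ is unbounded.

\head{Why the stepsize matters.}
Ryu and Yin prove convergence for $\alpha<3/(2L)$ \cite[Theorem~5]{ryuyin}. They also observe that \eqref{eq:sppg} becomes Finito/MISO when $r=g_1=\dots=g_n=0$. In that case, if $f_i(x)=\mu x^2/2$ with $0<\mu\le L$, then
\[
\EE\,x^{k+1/2}=(1-\alpha\mu/n)^k\,x^{1/2}.
\]
A stepsize of order $1/L$ therefore needs on the order of $nL/\mu$ iterations, the same work as full gradient descent. The speedup of Finito/MISO on ill-conditioned problems requires a stepsize of order $n/L$.

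\head{Contribution of this work.}
Call term $i$ \emph{mixed} if neither $f_i$ nor $g_i$ is the zero function. Call \eqref{eq:prob} \emph{quadratic} if each $f_i$ is a convex quadratic and each of $r,g_1,\dots,g_n$ is a convex quadratic plus the indicator function of an affine subspace. We prove the following.
\begin{itemize}
\item For every $n$ and every $\alpha\ge6/L$, \eqref{eq:sppg} diverges on some quadratic problem. So the stepsize bound of \cite{ryuyin} cannot be improved by more than a factor of $4$. If $\alpha\ge7/L$, one mixed term in dimension two is enough (Theorem~\ref{thm:div}).
\item For each $\ell<6$ and all $n$ above a threshold that depends only on $\ell$, the stepsize $\ell/L$ gives convergence on every quadratic problem (Theorem~\ref{thm:quad}). The same holds on every convex problem if $\ell<7/2$ (Theorem~\ref{thm:convex}).
\item If no term is mixed and $n\ge32$, then \eqref{eq:sppg} converges on every convex problem for $\alpha<n/(8L)$, and it can diverge for $\alpha>(n+1)/L$ (Theorem~\ref{thm:unmixed}).
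\end{itemize}
We do not determine the exact constant for general convex problems with mixed terms. As $n\to\infty$, our results place it between $7/2$ and $6$.

\section{Relationship to other methods}

\head{PPG and Davis-Yin splitting.}
PPG contains gradient descent, so it can diverge for any $\alpha>2/L$, even on quadratic problems. Below $2/L$, the Davis-Yin operator on the product space is averaged \cite{davisyin}, and the theory of random block updates \cite{combettes} gives convergence of \eqref{eq:sppg}. This is the largest range we know of in the literature. Davis-Yin splitting allows stepsizes up to $4/L$ if it is under-relaxed \cite{aragon,dao}. Those results do not apply to \eqref{eq:sppg}, which moves the sampled block by a full step.

\head{Finito and MISO.}
Long steps for Finito/MISO were established in \cite{finito,mairal} for strongly convex problems with large $n$, and stepsizes of order $n/L$ for smooth convex problems in \cite{qian}. The proximal version studied in \cite{latafat} allows a regularizer $r$ and nonconvex functions, with stepsizes of order $1/L$ in our normalization. None of these works has the terms $g_i$.

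\head{Other variance reduced splitting methods.}
The methods of \cite{mishchenko,pedregosa} combine variance reduced gradient estimators with several proximal operators, and they already obtain the benefits of variance reduction. They are different algorithms. Our results concern \eqref{eq:sppg} with no modification.

\head{Techniques.}
Expanding a Lyapunov exponent by means of a stationary measure is a classical approach to randomly perturbed oscillators \cite{arnold}. Testing mean-square stability through the impulse responses of the mean dynamics is also classical \cite{willems}. The function in Lemma~\ref{lm:flow} was derived from the Davis-Yin envelope of \cite{liuyin}. The moving average in Section~\ref{sc:convexproof} plays the role of a Zames-Falb multiplier \cite{zames}.

\section{Divergence}
\label{sc:div}

The example consists of nearly parallel hyperplanes. Let $1\le m\le n$, and write $\reals^{m+1}=V\oplus\reals e_0$, where $V=\reals^m$ and $e_0$ is a unit vector orthogonal to $V$. Let $O$ be the orthogonal $m\times m$ Hartley matrix,
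\[
O_{ij}=\frac1{\sqrt m}\Big(\cos\frac{2\pi ij}m+\sin\frac{2\pi ij}m\Big).
\]
Let $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_m)$ have positive, rationally independent entries, and let $\kappa_i\in V$ be the $i$th row of $O\Omega$. For small $\theta\ge0$, define the unit vectors
\[
q_i(\theta)=\theta\kappa_i+\sqrt{1-\theta^2\|\kappa_i\|^2}\,e_0 .
\]
With $I_C$ denoting the indicator function of $C$, set
\begin{equation}
r=I_V,\qquad g_i=I_{q_i(\theta)^\perp},\qquad f_i(x)=\frac L2\big(q_i(\theta/2)^Tx\big)^2\qquad(i\le m),
\label{eq:example}
\end{equation}
and $f_i=g_i=0$ for $i>m$. This problem is quadratic and has $m$ mixed terms. For $\theta>0$ its unique solution is $0$, and $\vz=0$ is a fixed point.

\begin{theorem}
\label{thm:div}
Let $n\ge1$. Assume that $m=n$ and $\alpha\ge6/L$, or that $m=1$ and $\alpha\ge7/L$. Then \eqref{eq:sppg} diverges on \eqref{eq:example} for all sufficiently small $\theta>0$.
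\end{theorem}

Informally, the constant arises as follows. The primal variable and the multipliers of the hyperplanes oscillate slowly against each other, with equal mean square speeds. The motion of the multipliers adds to $\|\vz\|^2$ with weight $\alpha L/2-1$. The motion of the primal variable subtracts from it with weight about $2$. This is because the time between two visits to a term, measured in epochs, is nearly exponential and has second moment about $2$. The two effects balance at $\alpha L=6$.

\section{Convergence}
\label{sc:conv}

\subsection{Mixed terms}

For large $n$, the constant in Theorem~\ref{thm:div} cannot be lowered by another quadratic example.

\begin{theorem}
\label{thm:quad}
There is an absolute constant $C$ with the following property. If \eqref{eq:prob} is quadratic and $0<\alpha L\le6-Cn^{-1/6}$, then \eqref{eq:sppg} converges, and every fixed point $\vz^\star$ satisfies
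\[
\sum_{k=0}^\infty\EE\|p(\vz^k)\|^2\le\frac{Cn\,\|\vz^0-\vz^\star\|^2}{\alpha^2(6-\alpha L)} .
\]
\end{theorem}

Theorems~\ref{thm:div} and~\ref{thm:quad} together give an exact threshold.

\begin{corollary}
Fix $\ell>0$. The stepsize $\alpha=\ell/L$ makes \eqref{eq:sppg} converge on all quadratic problems, for all sufficiently large $n$, if and only if $\ell<6$.
\end{corollary}

On quadratic problems, then, random sampling asymptotically triples the stepsize limit of PPG. Part of this gain holds for all convex problems.

\begin{theorem}
\label{thm:convex}
For each $\ell\in(0,7/2)$ there is an $n_0$, depending only on $\ell$, such that \eqref{eq:sppg} converges on \eqref{eq:prob} whenever $n\ge n_0$ and $0<\alpha\le\ell/L$.
\end{theorem}

\subsection{Unmixed terms}

Now assume that the indices are partitioned into sets $S$ and $N$, with $g_i=0$ for $i\in S$ and $f_i=0$ for $i\in N$. Let $\vz^\star$ be a fixed point, and put $x^\star=\prox_{\alpha r}(\bar z^\star)$ and $\nu_i^\star=(z_i^\star-x^\star)/\alpha$. With $\bar f=\frac1n\sum_if_i$ and $F^\star$ the optimal value, the Lagrangian gap is the nonnegative convex function
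\[
\Gamma(x,\vx)=r(x)+\bar f(x)+\frac1n\sum_{i\in N}\big(g_i(x_i)+(\nu_i^\star)^T(x_i-x)\big)-F^\star .
\]
Let $\Gamma^k_{\rm erg}$ be its value at the average of $(x^{j+1/2},\vx^{j+1})$ over $j=0,\dots,k-1$.

\begin{theorem}
\label{thm:unmixed}
Assume no term is mixed, $n\ge32$, and $0<\alpha<n/(8L)$. Then \eqref{eq:sppg} converges, $\sum_k\EE\|p(\vz^k)\|^2<\infty$, and
\[
\EE\,\Gamma^k_{\rm erg}\le
\frac{\frac{3n}2\|\bar z^0-\bar z^\star\|^2+\frac12\sum_{i\in N}\|z_i^0-z_i^\star\|^2+\frac4n\sum_{i\in S}\|z_i^0-z_i^\star\|^2}{(1-8\alpha L/n)\,\alpha k}.
\]
Conversely, for every $n$ and $\alpha>(n+1)/L$, \eqref{eq:sppg} diverges on the one-dimensional problem with $r=g_i=0$ and $f_i(x)=Lx^2/2$.
\end{theorem}

\section{Application to the choice of formulation}

An objective with $n$ smooth and $m$ non-smooth summands can be put in the form \eqref{eq:prob} in several ways. One of the two ways proposed in \cite[Section~5]{ryuyin} gives each summand its own term. It has $n+m$ unmixed terms, and the Lipschitz constant becomes $(n+m)L/n$. Theorem~\ref{thm:unmixed} therefore allows $\alpha<n/(8L)$ as soon as $n+m\ge32$.

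In particular, any instance of \eqref{eq:prob} can be rewritten with the $2n$ terms $(2f_i,0)$ and $(0,2g_i)$, at the price of doubling the storage. Take $n>48$ and $6/L\le\alpha<n/(8L)$. Then \eqref{eq:sppg} diverges on \eqref{eq:example} with $m=n$ and small $\theta$, yet it converges on the same problem, with the same stepsize, after this rewriting.

The longest step is not always the best one. If $z_i^0=x^0$ for all $i$ and $\alpha\le n/(16L)$, the bound of Theorem~\ref{thm:unmixed} is at most an absolute constant times
\[
\frac{n\|x^0-x^\star\|^2}{\alpha k}+\frac\alpha k\Big(n\|\bar\nu^\star\|^2+\sum_{i\in N}\|\nu_i^\star\|^2+\frac1n\sum_{i\in S}\|\nabla f_i(x^\star)\|^2\Big).
\]
Long steps can reduce the first term by a factor of order $n$. They help when the multipliers and gradients in the second term are small.

\section{Proofs}
\label{sc:proofs}

We multiply all functions by $\alpha$. The stepsize is then $1$ and the gradients are $\ell$-Lipschitz, where $\ell=\alpha L$ (or $\ell\ge\alpha L$ in Theorem~\ref{thm:convex}). For a state $\vz$, define
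\begin{gather*}
x=\prox_r(\bar z),\qquad s=\bar z-x,\qquad h_i=\nabla f_i(x),\\
y_i=\prox_{g_i}(2x-z_i-h_i),\qquad \delta_i=y_i-x,\qquad u_i=x-z_i-h_i-\delta_i .
\end{gather*}
Then $s\in\partial r(x)$ and $u_i\in\partial g_i(y_i)$, and sampling $i$ adds $\delta_i$ to $z_i$. In the original scaling, $\vdelta=-\alpha p(\vz)$. Expanding $u_i^Ty_i$ gives
\begin{equation}
z_i^T\delta_i=-(z_i-x)^Tx-u_i^Ty_i-h_i^Tx-h_i^T\delta_i-\|\delta_i\|^2 .
\label{eq:key}
\end{equation}

To \emph{center} the problem at a fixed point $\vz^\star$, we replace $r$ by
\[
x\mapsto r(x^\star+x)-r(x^\star)-(s^\star)^Tx,
\]
and we do the same to $f_i$ and $g_i$ using $h_i^\star$ and $u_i^\star$. The iterates of the centered problem are $\vz^k-\vz^\star$. All of its functions are nonnegative and vanish at $0$.

We write $\avg$, or a bar, for the average over $i$. For a function $U$ of the state, we write $\DD U=n(\EE_kU^{k+1}-U^k)$, where $\EE_k$ is the expectation over $i(k)$ given the past.

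For a centered quadratic problem, the maps $\prox_r$, $\prox_{g_i}$, and $\nabla f_i$ are symmetric matrices $P_0$, $P_i$, and $H_i$, with $0\preceq P_0,P_i\preceq I$ and $0\preceq H_i\preceq\ell I$. Hence
\begin{equation}
\delta_i=-P_iz_i+(2P_i-I-P_iH_i)x,\qquad x=P_0\bar z,
\label{eq:linear}
\end{equation}
and sampling $i$ applies a linear map $T_i$ to $\vz$.

\subsection{Divergence analysis}

\begin{lemma}
\label{lm:growth}
For a centered quadratic problem, let $M_k=T_{i(k-1)}\cdots T_{i(0)}$. If $\EE\log\|M_k\|\ge\lambda k$ for some $\lambda>0$ and all $k$, then \eqref{eq:sppg} diverges.
\end{lemma}

\begin{proof}
The Furstenberg-Kesten theorem \cite{furstenberg} states that, for products of bounded i.i.d.\ matrices, $k^{-1}\log\|M_k\|$ converges almost surely to $\lim_kk^{-1}\EE\log\|M_k\|$. Let $\vz^0$ be standard Gaussian and independent of the indices. Its component along a top right singular vector of $M_k$ is standard normal. Hence $\|M_k\vz^0\|\le\|M_k\|/k^2$ has probability at most $1/k^2$. By the Borel-Cantelli lemma and Fubini's theorem, for almost every $\vz^0$ we have $\liminf_kk^{-1}\log\|\vz^k\|\ge\lambda$ almost surely. Finally, \eqref{eq:linear} gives $\|\vz^{k+1}\|\le\|\vz^k\|+(1+\ell)\|x^{k+1/2}\|$, so $x^{k+1/2}$ is unbounded.
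\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Constants in this proof may depend on $n$, $\ell$, and $\Omega$, but not on $\theta$. Write $z_i=a_i+c_ie_0$ with $a_i\in V$, so that $x=\bar a$. We work on the invariant subspace where $c_i=0$ for $i>m$, and we put $\kappa_i=0$ for those $i$.

When $\theta=0$, the map $T_i$ replaces $a_i$ by $\bar a$ and changes nothing else. This map is invertible. For $\theta>0$ it changes by $\mathcal O(\theta)$, so $T_i$ and $T_i^{-1}$ are uniformly bounded for small $\theta$.

The Markov chain $\vz\mapsto T_{i(k)}\vz/\|T_{i(k)}\vz\|$ on the unit sphere has a stationary distribution $\mu_\theta$, by compactness and continuity. Let
\[
\lambda_\theta=\int\avg\log\|T_i\vz\|\,d\mu_\theta(\vz).
\]
Stationarity gives $\EE\log\|M_k\|\ge\int\EE\log\|M_k\vz\|\,d\mu_\theta=k\lambda_\theta$. By Lemma~\ref{lm:growth}, it suffices to show that every sequence $\theta\downarrow0$ has a subsequence along which $\lambda_\theta/\theta^2$ has a positive limit.

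\emph{Step 1: the $a_i$ are close to each other.}
Let $\chi(\vz)=(\sum_i\|a_i-x\|^2)^{1/2}$ and $\psi(\vz)=\chi(\vz)/\|\vz\|\le1$. We claim that
\begin{equation}
\int\chi^4\,d\mu_\theta=\mathcal O(\theta^4).
\label{eq:moment}
\end{equation}
This is trivial for $n=1$, so let $n\ge2$.

Consider first $\theta=0$. The $a_i$ stay in the convex hull of their initial values. Hence both $\chi(\vz^k)$ and $\|\vz^k-\vz^0\|$ are $\mathcal O(\chi(\vz^0))$. Since $\psi\le1$, there is a $C_0$ such that $\psi(\vz^k)\le C_0\psi(\vz^0)$ for every index sequence.

Next, choose $i$ to maximize $\|a_i\|$, and sweep repeatedly through all the other indices. Each sweep multiplies $\max_j\|a_j-a_i\|$ by at most $1-1/n$. The limiting state has $\chi=0$ and norm at least $\|\vz\|$. So for each $\varepsilon_0>0$ there is a length $J_0$ such that, from any state, some index sequence of length $J_0$ multiplies $\psi$ by at most $\varepsilon_0$.

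Among $j$ consecutive segments of length $J_0$, such a sequence occurs with probability at least $1-(1-n^{-J_0})^j$. On that event, $\psi(\vz^{jJ_0})\le C_0^2\varepsilon_0\psi(\vz^0)$. Taking $\varepsilon_0$ small and then $j$ large, we obtain a $J_1$ with
\[
\big(\EE\,\psi(\vz^{J_1})^4\big)^{1/4}\le\tfrac12\psi(\vz^0)\qquad\text{for all }\vz^0\ne0 .
\]
For small $\theta>0$, the same inequality holds with $\mathcal O(\theta)$ added to the right side. Stationarity then gives $\|\chi\|_{L^4(\mu_\theta)}\le\frac12\|\chi\|_{L^4(\mu_\theta)}+\mathcal O(\theta)$, which proves \eqref{eq:moment}.

\emph{Step 2: expansion of one iteration.}
Let $\|\vz\|=1$ and $\varepsilon=\theta+\chi(\vz)$, and define
\[
v_i=\frac{x-a_i}\theta+c_i\kappa_i,\qquad X=\sqrt n\,x,\qquad Y=O^T(c_1,\dots,c_m)^T .
\]
Then $\bar v=\Omega Y/n$ and $\|X\|^2+\|Y\|^2=1-\chi^2$. For $i\le m$ we have $P_i=I-q_i(\theta)q_i(\theta)^T$. Substituting this into \eqref{eq:linear} gives
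\begin{gather}
h_i=\tfrac{\ell\theta}2(\kappa_i^Tx)e_0+\mathcal O(\theta^2),\qquad
h_i^Tx=\tfrac{\ell\theta^2}4(\kappa_i^Tx)^2,\qquad P_ih_i=\mathcal O(\theta^2),\nonumber\\
\delta_i=\theta v_i-\theta(\kappa_i^Tx)e_0+\mathcal O(\varepsilon^2).
\label{eq:expand}
\end{gather}
These relations also hold for $i>m$.

Let $\gamma_i=\|T_i\vz\|^2-1=2z_i^T\delta_i+\|\delta_i\|^2$. In this example $s^Tx=0$ and $u_i^Ty_i=0$. So \eqref{eq:key} and \eqref{eq:expand} give
\begin{align}
\sum_i\gamma_i&=\theta^2\Big(\big(\tfrac\ell2-1\big)\|\Omega x\|^2-\sum_i\|v_i\|^2\Big)+\mathcal O(\varepsilon^3),\label{eq:gammasum}\\
\gamma_i&=2\theta\,(x^Tv_i-c_i\kappa_i^Tx)+\mathcal O(\varepsilon^2).\nonumber
\end{align}
Since $1+\gamma_i$ is bounded away from $0$, we have $\log(1+\gamma_i)=\gamma_i-\gamma_i^2/2+\mathcal O(\varepsilon^3)$. With \eqref{eq:moment}, this yields
\begin{equation}
\begin{split}
\frac{2n^2\lambda_\theta}{\theta^2}=\int\Big[&\big(\tfrac\ell2-1\big)\|\Omega X\|^2-n\sum_i\|v_i\|^2\\
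&-2\sum_i(X^Tv_i-c_i\kappa_i^TX)^2\Big]d\mu_\theta+\mathcal O(\theta).
\end{split}
\label{eq:exponent}
\end{equation}

\emph{Step 3: the limiting distribution.}
By \eqref{eq:moment}, the laws of $(X,Y,v_1,\dots,v_n)$ under $\mu_\theta$ have bounded fourth moments. Pass to a subsequence along which they converge weakly. The integrand in \eqref{eq:exponent} grows at most quadratically in $v$, so its integral converges as well. For the rest of the proof, $\EE$ refers to the limiting law.

By \eqref{eq:expand}, sampling $j$ and normalizing changes $(X,Y)$ by $\mathcal O(\varepsilon)$. Up to an error $\mathcal O(\varepsilon^2/\theta)$, it changes $v$ by
\begin{equation}
v_i\mapsto v_i+v_j/n\quad(i\ne j),\qquad v_j\mapsto v_j/n .
\label{eq:lag}
\end{equation}
Both errors tend to $0$ in probability. The limiting law is therefore invariant under \eqref{eq:lag}, with $j$ uniform and $(X,Y)$ held fixed.

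Under \eqref{eq:lag}, the mean change of $v_i$ is $(\bar v-v_i)/n$. For any vector $\xi$, the change of $\sum_i(\xi^Tv_i)^2$ is $2(\xi^T\bar v)(\xi^Tv_j)-(1+1/n)(\xi^Tv_j)^2$. Invariance thus gives
\begin{equation}
\EE[v_i\mid X,Y]=\bar v,\qquad
\EE[\avg v_iv_i^T\mid X,Y]=\frac{2n}{n+1}\,\bar v\bar v^T .
\label{eq:lagmoments}
\end{equation}

We also need the law of $(X,Y)$. By \eqref{eq:expand}, the mean change of $(X,Y)$ in one iteration is $\theta n^{-3/2}(\Omega Y,-\Omega X)+\mathcal O(\varepsilon^2)$. Normalization does not alter this formula, since $\sum_i\gamma_i=\mathcal O(\varepsilon^2)$ by \eqref{eq:gammasum}. Apply stationarity to a smooth function $F(X,Y)$, divide by $\theta$, and pass to the limit. The result is
\[
\EE\big[(\nabla_XF)^T\Omega Y-(\nabla_YF)^T\Omega X\big]=0 .
\]
So the law of $(X,Y)$ is invariant under the flow that rotates each pair $(X_j,Y_j)$ at speed $\omega_j$. By Kronecker's theorem, this flow is dense in the torus of all such rotations. We may therefore write
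\[
(X_j,Y_j)=R_j(\cos\vartheta_j,\sin\vartheta_j),\qquad \sum_jR_j^2=1,
\]
where the angles are uniform and independent of each other and of $R$.

\emph{Step 4: the sign of the limit.}
Let $Q=\sum_j\omega_j^2R_j^2$. Given $R$, both $\|\Omega X\|^2$ and $\|\Omega Y\|^2$ have mean $Q/2$. By \eqref{eq:lagmoments}, the first two terms in \eqref{eq:exponent} have conditional mean
\[
\Big(\frac\ell2-1-\frac{2n}{n+1}\Big)\frac Q2=\Big(\ell-6+\frac4{n+1}\Big)\frac Q4 .
\]
For the last term, put $J=X^T\Omega Y=nX^T\bar v=\sum_ic_i\kappa_i^TX$. Then \eqref{eq:lagmoments} gives
\[
\EE\Big[\sum_i(X^Tv_i-c_i\kappa_i^TX)^2\,\Big|\,X,Y\Big]
=\frac{2J^2}{n+1}-\frac{2J^2}n+\sum_ic_i^2(\kappa_i^TX)^2 .
\]
We drop the first two terms on the right, whose sum is nonpositive.

For $i\le m$, we have $c_i=\sum_jO_{ij}R_j\sin\vartheta_j$ and $\kappa_i^TX=\sum_lO_{il}\omega_lR_l\cos\vartheta_l$. In the expansion of $c_i^2(\kappa_i^TX)^2$, only the products $\sin^2\vartheta_j\cos^2\vartheta_l$ have nonzero mean. That mean is $1/4$ if $j\ne l$ and $1/8$ if $j=l$. Let $\beta=\max_j\sum_iO_{ij}^4$. Cauchy-Schwarz gives $\sum_iO_{ij}^2O_{il}^2\le\beta$, and so
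\[
\EE\Big[\sum_ic_i^2(\kappa_i^TX)^2\,\Big|\,R\Big]\le\beta\Big(\frac Q4-\frac18\sum_j\omega_j^2R_j^4\Big).
\]
Altogether,
\begin{equation}
\lim\frac{8n^2\lambda_\theta}{\theta^2}\ge\Big(\ell-6+\frac4{n+1}-2\beta\Big)\EE Q+\beta\,\EE\sum_j\omega_j^2R_j^4 .
\label{eq:final}
\end{equation}

From $O_{ij}^4=m^{-2}(1+\sin(4\pi ij/m))^2$, we get $\beta=1/m$ for $m\le2$ and $\beta\le3/(2m)$ for $m\ge3$. In both cases $\beta\le2/(m+1)$. If $m=n$ and $\ell\ge6$, the first term on the right of \eqref{eq:final} is nonnegative and the second is positive. If $m=1$, the right side equals $(\ell-7+4/(n+1))\omega_1^2$, which is positive for $\ell\ge7$.
\end{proof}

\subsection{Quadratic analysis}

In this subsection the problem is quadratic and centered, $0<\ell<6$, and $C$ denotes an absolute constant that may change from line to line. We first study the mean flow $\dot\vz=\vdelta$. Put $\sigma_i=\delta_i-\dot x$ and
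\[
\mathcal V(\vz)=\sum_i\Big(\|z_i-x\|^2+3s^Tx+2h_i^Tx-\tfrac2\ell\|h_i\|^2+y_i^T(u_i+y_i)\Big).
\]
We have $s^Tx\ge0$, $u_i^Ty_i\ge0$, $h_i^Tx\ge\|h_i\|^2/\ell$, and $n\|x\|^2\le\|\vz\|^2$. Hence $0\le\mathcal V(\vz)\le C\|\vz\|^2$.

\begin{lemma}
\label{lm:flow}
Along the mean flow,
\begin{gather*}
\int_0^\infty\sum_i\Big(\big(4-\tfrac\ell2\big)\|\sigma_i\|^2+2u_i^Ty_i\Big)dt\le\mathcal V(\vz(0)),\\
\int_0^\infty\|\vdelta\|^2dt\le C\|\vz(0)\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The symmetry of $P_0$ and $H_i$ gives $\dot s^Tx=s^T\dot x$ and $\dot h_i^Tx=h_i^T\dot x$. Moreover, $\bar\sigma=\dot s$ and $y_i=P_i(u_i+y_i)$, and the derivative of $u_i+y_i$ is $\dot x-\sigma_i-\dot h_i$. Therefore
\begin{align*}
\tfrac12\dot{\mathcal V}
&=\sum_i\Big((z_i-x)^T\sigma_i+3s^T\dot x+2h_i^T\dot x-\tfrac2\ell h_i^T\dot h_i+(x+\delta_i)^T(\dot x-\sigma_i-\dot h_i)\Big)\\
&=\sum_i\Big(z_i^T\delta_i+h_i^T\dot x-\tfrac2\ell h_i^T\dot h_i+\|\dot x\|^2-\|\sigma_i\|^2-\delta_i^T\dot h_i\Big).
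\end{align*}
Substituting \eqref{eq:key} and $\delta_i=\sigma_i+\dot x$, we get
\begin{align*}
-\tfrac12\dot{\mathcal V}=ns^Tx+2n\dot s^T\dot x+\sum_i\Big(&u_i^Ty_i+2\|\sigma_i\|^2+(h_i+\dot h_i)^T\sigma_i\\
&+h_i^Tx+\dot h_i^T\dot x+\tfrac2\ell h_i^T\dot h_i\Big).
\end{align*}
The first two terms are nonnegative. The three terms on the last line add up to at least $\|h_i+\dot h_i\|^2/\ell$. Since
\[
\tfrac1\ell\|h_i+\dot h_i\|^2+(h_i+\dot h_i)^T\sigma_i\ge-\tfrac\ell4\|\sigma_i\|^2,
\]
integration proves the first claim.

By \eqref{eq:key} again,
\[
\frac12\frac d{dt}\Big(\|\vz\|^2+\sum_ih_i^Tx\Big)\le-\sum_i\big(h_i^Tx+h_i^T\sigma_i+\|\delta_i\|^2\big)\le\frac\ell4\sum_i\|\sigma_i\|^2-\|\vdelta\|^2 .
\]
Integrating and using the first claim proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
By enlarging the constant in the theorem, we may assume that $n$ exceeds any given absolute constant. Let $\tau=n^{-1/3}\le1/2$, and let $\Pi_i$ be the spectral projector of $P_i$ for the interval $[0,\tau]$. Using the mean flow started at $\vz$, define the seminorms
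\[
N_1(\vz)^2=\int_0^\infty\sum_j\|\Pi_j\delta_j\|^2dt,\qquad N_2(\vz)^2=\int_0^\infty\|\vdelta\|^2dt .
\]
Lemma~\ref{lm:flow} gives $N_1(\vz)\le N_2(\vz)\le C\|\vz\|$. Write $\xi_{[i]}$ for the state whose $i$th block is $\xi$ and whose other blocks vanish. We estimate both seminorms at such states.

\emph{Case 1: $\Pi_i\xi=\xi$.}
Let $\mathcal K$ denote convolution with $e^{-t}$ on $[0,\infty)$, which has norm at most $1$ on $L^2$. For each $j$ we have $\dot x+x=y_j-\sigma_j$, and hence
\[
\delta_j=y_j-x=\mathcal K\sigma_j+y_j-\mathcal Ky_j-e^{-t}x(0).
\]
The definition of $\Pi_j$ gives $\|\Pi_jy_j\|^2\le\frac\tau{1-\tau}u_j^Ty_j\le2\tau u_j^Ty_j$. With $\rho=2/(8-\ell)<1$, Lemma~\ref{lm:flow} then yields
\[
N_1(\vz)\le\big(\sqrt\rho+2\sqrt\tau\big)\sqrt{\mathcal V(\vz)}+\sqrt n\,\|x(0)\| .
\]
At $\vz=\xi_{[i]}$, we have $\|x\|,\|s\|\le\|\xi\|/n$. It follows that
\[
\mathcal V(\xi_{[i]})\le\|\xi\|^2+\xi^TP_i\xi+C\|\xi\|^2/n\le(1+\tau+C/n)\|\xi\|^2 .
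\]
Thus $N_1(\xi_{[i]})\le(\sqrt\rho+Cn^{-1/6})\|\xi\|$.

\emph{Case 2: $\Pi_i\xi=0$.}
Let $\hat\vz(t)=(e^{-tP_i}\xi)_{[i]}$. By \eqref{eq:linear}, we have $\vdelta(\hat\vz)=d\hat\vz/dt+\mathbf F$, where
\[
\|\mathbf F(t)\|\le7n^{-1/2}e^{-\tau t}\|\xi\| .
\]
Let $\vz(t)$ be the mean flow started at $\xi_{[i]}$. Then $\vz-\hat\vz$ solves the flow equation with forcing $\mathbf F$ and initial value $0$. By variation of constants and Minkowski's inequality,
\[
\|\vdelta(\vz-\hat\vz)\|_{L^2}\le\int_0^\infty N_2(\mathbf F(t))\,dt\le Cn^{-1/6}\|\xi\| .
\]
So $\vdelta(\vz(t))$ is within $Cn^{-1/6}\|\xi\|$ of $-(P_ie^{-tP_i}\xi)_{[i]}$ in $L^2$. The function $P_ie^{-tP_i}\xi$ is annihilated by $\Pi_i$, and its squared $L^2$ norm is $\xi^TP_i\xi/2$. Thus
\[
N_1(\xi_{[i]})\le Cn^{-1/6}\|\xi\|,\qquad N_2(\xi_{[i]})\le\big(2^{-1/2}+Cn^{-1/6}\big)\|\xi\|\le\tfrac34\|\xi\| .
\]

\emph{Combining the cases.}
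For general $\xi$, the triangle inequality gives absolute constants $C_1,C_2\ge1$ such that
\[
N_1(\xi_{[i]})^2\le\rho\|\Pi_i\xi\|^2+C_1n^{-1/6}\|\xi\|^2,\qquad
N_2(\xi_{[i]})^2\le C_2\|\Pi_i\xi\|^2+\tfrac34\|\xi\|^2 .
\]
Let $w=(1-\rho)/C_2\ge(6-\ell)/(8C_2)$, and consider the quadratic form $U=N_1^2+wN_2^2$. If the constant in the theorem is at least $64C_1C_2$, then $C_1n^{-1/6}\le w/8$, and so
\[
U(\xi_{[i]})\le\|\Pi_i\xi\|^2+\tfrac78w\|\xi\|^2 .
\]
By the definition of $U$, we have $\nabla U(\vz)^T\vdelta=-\sum_i(\|\Pi_i\delta_i\|^2+w\|\delta_i\|^2)$. Consequently,
\[
\DD U=\nabla U(\vz)^T\vdelta+\sum_iU\big((\delta_i)_{[i]}\big)\le-\frac w8\|\vdelta\|^2 .
\]
Summing gives $\sum_k\EE\|\vdelta^k\|^2\le8nU(\vz^0)/w$, which is the stated bound.

The matrix $\EE\,\vz^k(\vz^k)^T$ evolves by a fixed linear map, so $\EE\|\vdelta^k\|^2$ satisfies a linear recurrence with constant coefficients. It tends to $0$, and therefore it decays geometrically. Hence $\sum_k\|\vdelta^k\|<\infty$ almost surely, and $\vz^k$ converges to a point where $\vdelta=0$.
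\end{proof}

\subsection{Convex analysis}
\label{sc:convexproof}

Center the problem. For a parameter $1\le K\le n$, introduce an auxiliary point $\tx$ in the domain of $r$, updated by
\[
\eta=K(x-\tx),\qquad \tx^+=\tx+\eta/n .
\]
This point is used only in the analysis. Let $W$ be the convex conjugate of $r+\frac12\|\cdot\|^2$, so that $\nabla W=\prox_r$. Let
\[
G=W(\bar z)+r(\tx)+\tfrac12\|\tx\|^2-\bar z^T\tx .
\]
Strong convexity of $r+\frac12\|\cdot\|^2$, together with $r\ge r(0)=0$, gives
\begin{equation}
G\ge\tfrac12\|x-\tx\|^2,\qquad \tfrac12\|x\|^2\le W(\bar z)\le\tfrac12\|\bar z\|^2 .
\label{eq:WG}
\end{equation}

\begin{lemma}
\label{lm:filter}
We have $\DD r(\tx)\le s^T\eta$ and $\DD f_i(\tx)\le h_i^T\eta$. Moreover,
\begin{align*}
\DD W(\bar z)&\le x^T\bar\delta+\frac1{2n}\avg\|\delta_i\|^2,\\
\DD(KG)&\le\eta^T(\bar\delta-\eta)+\frac K{2n}\avg\|\delta_i-\eta\|^2 .
\end{align*}
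\end{lemma}

\begin{proof}
By convexity, $n(r(\tx^+)-r(\tx))\le K(r(x)-r(\tx))\le s^T\eta$, and likewise for $f_i$. The bound for $W$ holds because $\nabla W$ is $1$-Lipschitz and $\bar z$ changes by $\delta_{i(k)}/n$. Adding the exact changes of the last two terms of $G$, we obtain
\[
\DD G\le(x-\tx)^T\bar\delta+(s+\tx-\bar z)^T\eta+\frac1{2n}\avg\|\delta_i-\eta\|^2 .
\]
Finally, $x-\tx=\eta/K$ and $s+\tx-\bar z=-\eta/K$.
\end{proof}

We will use the supermartingale theorem \cite{robbins} in the following form. If $U^k$ and $Q^k$ are nonnegative and adapted, and $\EE_kU^{k+1}\le U^k-Q^k$, then almost surely $U^k$ converges and $\sum_kQ^k<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Almost surely, every index has been sampled after finitely many iterations. We condition on the history up to the first such time and set $\tx=x$ there.

Let $\phi_i$, $t_i$, and $\hat u_i$ be the values of $x$, $h_i$, and $u_i$ when $i$ was last sampled. Then $z_i=\phi_i-t_i-\hat u_i$. With $e_i=x-\phi_i$ and $b_i=h_i-t_i$, we have $u_i-\hat u_i=e_i-\delta_i-b_i$. Define
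\begin{align*}
U_1&=\tfrac12\avg\|z_i\|^2,\\
U_2&=W(\bar z)+\avg\big(g_i^*(\hat u_i)+f_i^*(t_i)-\tfrac12\|\phi_i\|^2\big),\\
U_3&=\avg f_i(\phi_i),\\
U_4&=\avg\big(f_i(\tx)-f_i(\phi_i)-t_i^T(\tx-\phi_i)\big),\\
U_5&=\avg\|\tx-\phi_i\|^2,\qquad U_6=\|\tx-\bar\phi\|^2,\qquad U_7=\avg\|t_i\|^2,
\end{align*}
where the asterisk denotes the convex conjugate.

\emph{Step 1: drifts.}
Write $\lesssim$ for an inequality that holds up to an error of at most
\begin{equation}
C_\ell\Big(\frac1K+\frac Kn\Big)\avg\big(\|\delta_i\|^2+\|e_i\|^2+\|h_i\|^2+\|b_i\|^2+\|\eta\|^2\big),
\label{eq:error}
\end{equation}
where $C_\ell$ depends only on $\ell$. We claim that
\begin{align*}
\DD U_1&\le-\avg\big(\tfrac1\ell\|h_i\|^2+h_i^T\delta_i+\tfrac12\|\delta_i\|^2\big),\\
\DD U_2&\lesssim\avg\big((e_i-\delta_i-b_i)^T\delta_i+\tfrac12\|e_i\|^2-\tfrac1{2\ell}\|b_i\|^2\big),\\
\DD U_3&\le\avg\big(h_i^Te_i-\tfrac1{2\ell}\|b_i\|^2\big),\\
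\DD U_4&\lesssim\avg\big(b_i^T\eta-\tfrac1{2\ell}\|b_i\|^2\big),\\
\DD U_5&\lesssim\|\eta\|^2-\avg\|e_i-\eta\|^2,\\
\DD U_6&\lesssim2\bar e^T(\eta-\bar e)\le2\eta^T(\eta-\bar e),\\
\DD U_7&=\avg\big(2h_i^Tb_i-\|b_i\|^2\big).
\end{align*}
The bound for $U_1$ follows from \eqref{eq:key}. For $U_2$, combine Lemma~\ref{lm:filter} with
\begin{gather*}
g_i^*(u_i)-g_i^*(\hat u_i)\le(x+\delta_i)^T(e_i-\delta_i-b_i),\\
f_i^*(h_i)-f_i^*(t_i)\le x^Tb_i-\tfrac1{2\ell}\|b_i\|^2,\qquad
\tfrac12\|\phi_i\|^2-\tfrac12\|x\|^2=-x^Te_i+\tfrac12\|e_i\|^2 .
\end{gather*}
The terms involving $x$ cancel. The bound for $U_3$ is the standard inequality for convex functions with $\ell$-Lipschitz gradient.

The $i$th summand of $U_4$ is at least $\|\nabla f_i(\tx)-t_i\|^2/(2\ell)$, and $\|\nabla f_i(\tx)-h_i\|\le\ell\|\eta\|/K$. If $i$ is sampled, this summand is replaced by a number at most $\ell\|\eta\|^2/(2K^2)$. Otherwise it increases by at most $b_i^T\eta/n$, by Lemma~\ref{lm:filter}. This proves the bound for $U_4$. The last three lines follow by expanding squares, using $\tx-\phi_i=e_i-\eta/K$.

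\emph{Step 2: the Lyapunov function decreases.}
Let $c=3/8$ and $\beta=3/14$, and set
\[
U=U_1+cU_2+\beta U_3+(1-\beta)\big(\bar f(\tx)+cU_4\big)+\tfrac14U_5+cU_6-\tfrac c\ell U_7+(1+c)KG .
\]
Put $\xi_i=h_i+cb_i$ and $\zeta_i=\delta_i-\beta e_i-(1-\beta)\eta$. Add the bounds of Step~1 and Lemma~\ref{lm:filter}, together with $\beta c$ times the inequality $0\le b_i^Te_i-\|b_i\|^2/\ell$. The result is
\begin{align*}
\DD U\lesssim-\avg\Big(&\tfrac1\ell\|\xi_i\|^2+\xi_i^T\zeta_i+\tfrac1\ell\big(\tfrac{\beta(1+c)}2-c^2\big)\|b_i\|^2\\
&+\big(\tfrac12+c\big)\|\delta_i\|^2-ce_i^T\delta_i-\tfrac c2\|e_i\|^2+\tfrac14\|e_i-\eta\|^2-\tfrac14\|\eta\|^2\\
&+2c\,\eta^T(e_i-\eta)+(1+c)\,\eta^T(\eta-\delta_i)\Big).
\end{align*}
Since $(1+2c)\beta=c$, completing the square in $\delta_i$ turns this into
\[
\DD U\lesssim-\avg\Big(\tfrac1\ell\|\xi_i\|^2+\xi_i^T\zeta_i+\tfrac78\|\zeta_i\|^2+\tfrac3{448\ell}\|b_i\|^2+\tfrac1{16}\|\eta\|^2+\tfrac5{224}\|e_i-\eta\|^2\Big).
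\]
For $\ell<7/2$, the quadratic form in parentheses is positive definite in $(\delta_i,e_i,h_i,b_i,\eta)$. Choose $K$ large and then $n_0$ large, both depending only on $\ell$, so that it absorbs \eqref{eq:error}. Then, for some $c_\ell>0$,
\[
\DD U\le-c_\ell\avg\big(\|\delta_i\|^2+\|h_i\|^2\big).
\]

\emph{Step 3: the Lyapunov function is bounded below.}
We have $g_i^*\ge0$, and both $f_i^*(t_i)$ and $f_i(\phi_i)$ are at least $\|t_i\|^2/(2\ell)$. Also,
\[
\bar f(\tx)+cU_4\ge\frac1{2\ell}\avg\big(\|\nabla f_i(\tx)\|^2+c\|\nabla f_i(\tx)-t_i\|^2\big)\ge\frac c{1+c}\,\frac{U_7}{2\ell}.
\]
Because $c+\beta+(1-\beta)c/(1+c)=45/56>2c$, these terms compensate for $-cU_7/\ell$. The only other negative term is $-\frac c2\avg\|\phi_i\|^2$, and
\[
\avg\|\phi_i\|^2=U_5-U_6+\|\bar\phi\|^2\le U_5+2U_6+3\|x-\tx\|^2+3\|x\|^2 .
\]
With \eqref{eq:WG}, we conclude that $U\ge U_1-\frac38\|x\|^2\ge\frac18\avg\|z_i\|^2$.

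\emph{Step 4: convergence.}
By the supermartingale theorem, almost surely $U^k$ converges, $\vz^k$ is bounded, and $\delta_i^k,h_i^k\to0$. Every limit point of $\vz^k$ is thus a fixed point.

Now undo the centering. The argument applies to each fixed point $\vz^\star$ and gives $\nabla f_i(x^{k+1/2})\to h_i^\star$. So $h_i^\star$ is the same for all fixed points. Centering adds to $U_2$ a constant and the term $(x^\star)^T\avg(\phi_i-t_i-\hat u_i-z_i)$, which is zero. It does not change $G$, $U_4$, $U_5$, or $U_6$. Up to constants, it changes $U_3$, $U_7$, and $\bar f(\tx)$ only through the $h_i^\star$.

The functions $U$ for two fixed points $\vz'$ and $\vz''$ therefore differ by a constant plus $\vz^T(\vz''-\vz')/n$. Hence $(\vz^k)^T(\vz''-\vz')$ converges almost surely. Finitely many differences of fixed points span all such differences, so almost surely this holds for all pairs at once. If $\vz'$ and $\vz''$ are limit points of $\vz^k$, we obtain $\|\vz''-\vz'\|^2=0$.
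\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unmixed}]
Center the problem and take $K=2$. We split the state as $z_i=w_i-t_i$. For $i\in N$, let $w_i=z_i$ and $t_i=0$. For $i\in S$, start from $w_i^0=0$ and $t_i^0=-z_i^0$, and replace $(w_i,t_i)$ by $(x,h_i)$ whenever $i$ is sampled. Start the auxiliary point at $\tx^0=0$.

Let $a_i$ be the change of $w_i$ when $i$ is sampled, and let $b_i=h_i-t_i$. Then $\delta_i=a_i-b_i$ and $\bar w-x=s+\bar t$. For all $i$,
\[
w_i^Ta_i\le-(w_i-x)^Tx-g_i(y_i)-\|a_i\|^2 .
\]
For $i\in N$, this follows from \eqref{eq:key} and $u_i^Ty_i\ge g_i(y_i)$. For $i\in S$, it is an identity, because $a_i=x-w_i$. Hence $A=\frac12\avg\|w_i-\tx\|^2$ satisfies
\begin{align*}
\DD A\le{}&-(s+\bar t)^Tx-\avg g_i(y_i)-\tfrac12\avg\|a_i\|^2-\tx^T\bar a\\
&-\Big(s+\bar t+\frac\eta2+\frac{\bar a}n\Big)^T\eta+\frac{\|\eta\|^2}{2n}.
\end{align*}
Define
\[
U=A+W(\bar z)+2G+r(\tx)+\bar f(\tx)+\frac4n\avg\|t_i\|^2\ge0,
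\]
and let $\zeta_i=a_i-\eta$. Add the bounds of Lemma~\ref{lm:filter} to the bound for $\DD A$, and substitute $\bar\delta=\bar a-\bar h+\bar t$. The terms $\bar t^Tx$, $\bar t^T\eta$, $s^T\eta$, and $\bar h^T\eta$ cancel, leaving
\begin{align*}
\DD U\le{}&-(s+\bar h)^Tx-\avg g_i(y_i)-\tfrac12\avg\big(\|\zeta_i\|^2-\zeta_i^T\eta+\|\eta\|^2\big)\\
&+\frac1n\avg\Big(\tfrac32\|\zeta_i-b_i\|^2-b_i^T\eta+4\|h_i\|^2-4\|t_i\|^2\Big).
\end{align*}
By Young's inequality,
\[
\tfrac32\|\zeta_i-b_i\|^2-b_i^T\eta\le\tfrac{15}2\|\zeta_i\|^2+2\|\eta\|^2+2\|b_i\|^2 .
\]
We also have $2\|b_i\|^2\le4\|h_i\|^2+4\|t_i\|^2$, $\|h_i\|^2\le\ell h_i^Tx$, and $2\zeta_i^T\eta\le\|\zeta_i\|^2+\|\eta\|^2$. For $n\ge32$, these give
\begin{equation}
\DD U\le-s^Tx-\avg g_i(y_i)-\Big(1-\frac{8\ell}n\Big)\bar h^Tx-\frac1{64}\avg\big(\|\zeta_i\|^2+\|\eta\|^2\big).
\label{eq:unmixeddrift}
\end{equation}

\emph{The rate.}
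We have $s^Tx\ge r(x)$ and $\bar h^Tx\ge\bar f(x)$. The centered sum $r(x)+\bar f(x)+\avg g_i(y_i)$ equals $\alpha\Gamma(x^{k+1/2},\vx^{k+1})$. Summing \eqref{eq:unmixeddrift} and applying Jensen's inequality, we get
\[
(1-8\ell/n)\,\alpha k\,\EE\,\Gamma^k_{\rm erg}\le nU^0 .
\]
Since $\tx^0=0$, the initial value of $G$ is $W(\bar z^0)$. By \eqref{eq:WG}, $nU^0$ is at most the numerator in the theorem.

\emph{Convergence.}
By \eqref{eq:unmixeddrift}, the expected squares of $h_i$, $\zeta_i$, and $\eta$ are summable over $k$. The same holds for $t_i$, since $\DD\|t_i\|^2=\|h_i\|^2-\|t_i\|^2$. It therefore holds for $\delta_i=\zeta_i+\eta-b_i$. Almost surely, all of these vectors tend to $0$ and $U^k$ converges. By \eqref{eq:WG}, $\vz^k$ is then bounded, and its limit points are fixed points.

Now undo the centering and keep the auxiliary sequences fixed. The derivation of \eqref{eq:unmixeddrift} did not use their particular initial values, so it applies to every fixed point. As before, $h_i^\star$ is the same for all fixed points. Put $w_i^\star=z_i^\star+h_i^\star$. Up to an additive constant, the part of $U$ that depends on $\vz^\star$ is
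\[
-\avg(w_i-\tx)^T(w_i^\star-x^\star)-\bar z^Tx^\star-\tx^Ts^\star .
\]
Let $\Delta$ denote the difference of a quantity between two fixed points. By the spanning argument of the previous proof, almost surely
\[
\avg(w_i^k-\tx^k)^T\Delta(w_i-x)+(\bar z^k)^T\Delta x+(\tx^k)^T\Delta s
\]
converges for all pairs of fixed points at once. Take the pair to be two limit points of $\vz^k$. Since $x^{k+1/2}-\tx^k\to0$ and $t_i^k\to h_i^\star$, comparing the limits along the two subsequences gives
\[
\avg\|\Delta(w_i-x)\|^2+\|\Delta x\|^2+2\,\Delta s^T\Delta x=0 .
\]
The last term is nonnegative by the monotonicity of $\partial r$. So the two limit points coincide.

\emph{The converse.}
In the stated example, $T_i$ replaces $z_i$ by $(1-\ell)\bar z$. It acts on $\reals^n$ with determinant $(1-\ell)/n$, so $\|M_k\|\ge((\ell-1)/n)^{k/n}$. Lemma~\ref{lm:growth} applies when $\ell>n+1$.
\end{proof}

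\section{Conclusion and future work}

We have shown that the safe stepsize of \eqref{eq:sppg} depends on how the objective is divided into terms. Without mixed terms, it is of order $n/L$, as for Finito/MISO. A single mixed term can cause divergence at $7/L$, and $n$ mixed terms can cause it at $6/L$. On quadratic problems, $6/L$ is the exact limit as $n\to\infty$.

It remains open whether $6/L$ is also the limit for general convex problems, where we reach only $7/(2L)$. The proof of Theorem~\ref{thm:quad} splits each proximal operator along fixed eigenspaces, and we do not have a substitute for this in the nonlinear case. We have also made no attempt to optimize the thresholds on $n$ in Theorems~\ref{thm:quad} and~\ref{thm:convex}, and the exact limits for small $n\ge2$ are unknown to us.

\end{document}
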